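\documentclass[aps,twocolumn,amsmath,amssymb]{revtex4}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\bE{{\bf E}}
\def\bL{{\bf L}}
\def\bC{{\bf C}}
\def\bff{{\bf f}}
\def\sB{{\sf B}}
\def\sK{{\sf K}}
\def\cD{{\cal D}}
\def\cK{{\cal K}}
\def\cV{{\cal V}}
\def\eps{\varepsilon}
\def\done{\hfill$\square$}

\begin{document}
\title{Stability and direction of swimming in a strongly coupled, balanced lamprey circuit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the lamprey circuit of Zhaoping, Lewis and Scarpetta at high gain, where coupling is strong and a single segment need not oscillate. We assume that only the crossed inhibitory cells are nonlinear and project between segments, with a saturating sigmoid and reciprocal links, that recurrent excitation is weak, and that inhibition and disinhibition nearly balance. We prove that, for long bursts and small delays between neighbours, the map from one half cycle to the next preserves an order. This holds on any such network, above a gain that is independent of its size, and it makes every periodic rhythm of this kind stable. On a ring, stable forward and backward waves coexist at all sufficiently small phase lags that fit the ring. In a cord with free ends, one rhythm attracts every start imposed by a sweep with small delays between neighbours. If the descending connections are stronger, this rhythm is a forward wave in long cords, with a mean lag that is uniform and independent of length to leading order in the gain.
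\end{abstract}
\maketitle

A lamprey swims by passing a wave of muscle activity down its body. The rhythm comes from a central pattern generator (CPG) distributed over about 100 spinal segments. Each side of a segment contains excitatory ($\bE$) cells, inhibitory ($\bL$) cells, and inhibitory ($\bC$) cells whose axons cross the midline. The two sides burst alternately, and each segment lags slightly behind the one in front. The animal can also swim backward, but the isolated cord rarely does so unprompted. Pieces of two or three segments are the shortest found to be rhythmic (see \cite{ZLS} for these observations).

The classical theory treats the segments as weakly coupled oscillators. It gives phase-locked waves in chains \cite{KE,RE} and a criterion for their stability on any network \cite{E92}. At strong coupling there are results on synchrony and waves for relaxation oscillators \cite{SK,TW} and for spiking units \cite{GHC,BC,TWG}, and recently on phase waves in the FitzHugh--Nagumo equation \cite{ACRS}. Zhaoping, Lewis and Scarpetta \cite{ZLS} proposed a circuit in which each segment is damped and the rhythm is created by the coupling itself, so that phase reduction is unavailable. They analysed its onset on a ring. For the nonlinear regime they argued, by averaging the gain over a cycle, that large-amplitude swimming is stable against all other modes and that forward and backward swimming can coexist. They deferred a detailed analysis. They also noted that such coexistence would have to be reconciled with the rarity of spontaneous backward swimming.

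Here we give a nonlinear theory for a balanced family of these circuits at high gain. Although the circuit is built on negative feedback, its half-cycle map turns out to preserve an order. This yields stability and convergence on general networks, under conditions that do not involve their size. It proves the stability and coexistence predicted in \cite{ZLS} for this family. It also shows that the body ends turn imposed backward swimming into forward swimming.

Several ingredients have precedents. Switching that spreads rapidly between neighbours is the fast threshold modulation of \cite{SK}. Stability through averaging of earlier firing times appears in \cite{GHC,TWG}, and Perron--Frobenius arguments for limit cycles in \cite{GP,FS}. Order-preserving maps that commute with translation are studied in \cite{GG}. The obstacle in the present circuit is that a cell's previous burst acts on its later timing with the wrong sign. Our main step shows that an echo returning from its neighbours outweighs this effect.

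We follow the nonlinear analysis of \cite{ZLS} in keeping only the $\bC$ cells nonlinear, with an odd sigmoid, and in giving $\bE$ and $\bL$ the same inputs. The deviations of the potentials from rest obey
\begin{align}
\dot\bE_l&=-\bE_l-\sK\bff_r+J\bE_l,\nonumber\\
\dot\bL_l&=-\bL_l-\sK\bff_r+J\bE_l,\label{circuit}\\
\dot\bC_l&=-\bC_l-\sB\bff_r+Q\bE_l-H\bL_l,\nonumber
\end{align}
and likewise with left and right exchanged. Here $\bff_r=G(\gamma\bC_r)-\frac12$. The firing rate $G$ is $C^1$ and nondecreasing, $G(-x)=1-G(x)$, and $G(x)=0$ exactly when $x\le-1$. Raising the gain $\gamma$ is equivalent to strengthening all connections from $\bC$ cells.

We take $J\ge0$ and $H>Q\ge0$ to be scalars, so that only the $\bC$ cells project between segments. With $\sigma=1-J$ we assume
\be
(H-Q)\sK=(\sigma-b)\sB,\qquad |b|\le\frac1{2\Lambda\gamma},\label{balance}
\ee
where $\Lambda\ge1$ is a fixed bound on the wiring, specified below. The first condition gives the projections of a $\bC$ cell a common spatial profile. The second balances direct inhibition against disinhibition through $\bL$. Up to a constant factor it is the condition that the uniform modes have no pitchfork bifurcation (compare \cite{ZLS}), namely $\gamma G'(0)w|b|<\sigma$, where $w$ is the row sum of $\sB$.

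The difference $\bL-\bE$ decays as $e^{-t}$, and we set it to zero. Let $x_j$ run over the components of $\bC_l$ and $-\bC_r$, and call each index $j$ a cell. With $\partial=d/dt$, eq.~(\ref{circuit}) becomes
\be
(\partial+1)(\partial+\sigma)x_j=(\partial+b)\sum_kw_{jk}f_k,\label{net}
\ee
where $f_k=G(\gamma x_k)-\frac12$, $w_{jk}\ge0$ and $w_{jj}=0$.

We study (\ref{net}) on a general finite network. Two cells are \emph{neighbours} if $w_{jk}+w_{kj}>0$. Their link is \emph{strong} if both weights are at least $1/\Lambda$. We assume:

(W1) Each row sum $w_j=\sum_kw_{jk}$ is at most $\Lambda$, and links that are not strong contribute at most $\Lambda/\gamma$ to it.

(W2) The network is connected and has at least two cells. Any two neighbours are joined by a path of at most $\Lambda$ strong links.

For the lamprey, let $\sB_{ij}=B(i-j)$, so that $B(n)$ is descending for $n>0$. Fix a range $d\ge2$ and arbitrary weights $B(n)>0$ for $1\le|n|\le d$. Let $B(n)=0$ for $|n|>d$, and let $\gamma B(0)\ge0$ be bounded. Then (W1) and (W2) hold with one $\Lambda$ for all rings of $N>2d$ segments and all open cords of $N\ge3$ segments. Indeed, a triangle of segments joins the two sides of a segment by three strong links. If $\gamma B(0)G'(0)<1+\sigma$ and $\gamma$ is large, an isolated segment is damped.

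Call a nonconstant periodic solution a \emph{slow rhythm}, with parameters $\eps$ and $\Theta$, if it has the following properties. Each $\gamma x_j$ stays outside $(-1,1)$ except during monotone crossings of this interval, alternately up and down. Successive crossings of a cell are at least $\Theta$ apart. Each crossing is matched by a crossing of each neighbour in the same direction, and the two lie in a common interval of length $\eps$. Cells that are far apart may have any relative phase.

To model a transient command, call it a \emph{sweep} if each output $f_k$ is held at $\frac12$ until a time $s_k$, held at $-\frac12$ until $s_k+4$, and then released.

\medskip\noindent
{\bf Theorem 1.} {\it There are positive constants $J_0$, $\gamma_0$, $\eps$, $\Theta$, $h_1$, depending only on $\Lambda$ and $G$, with the following properties. Assume (\ref{balance}), (W1), (W2), $J\le J_0$ and $\gamma\ge\gamma_0$.

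(i) Every slow rhythm is stable: $1$ is a simple Floquet multiplier, and all others lie inside the unit circle.

(ii) There is a slow rhythm, with $x(t+\theta)=-x(t)$ for some $\theta>0$, that attracts every solution launched by a sweep in which $|s_j-s_k|\le h_1$ for all neighbours. The convergence is exponential, up to a shift in time.}
\medskip

Below, $C$ and $c$ are positive constants depending only on $\Lambda$ and $G$. We always take $J\le1/6$ and $\gamma$ large.

We first describe what a cell leaves behind when it switches. Let $\cV$ be the solution space of $(\partial+1)(\partial+\sigma)y=0$. It contains
\[
S(t)=e^{-t}\int_0^te^{Js}ds,\qquad t\in\mathbb R .
\]
The decay rate $q=-\dot S/S=1-1/\int_0^te^{-Js}ds$ increases to $\sigma$ on $t>0$. Since $1/\int_0^te^{-Js}ds\le J+1/t$, we have $\frac12\le q\le1$ for $t\ge3$.

Call $aS(t-t_0)$, with $a>0$, a \emph{trace}. For small $\eps$, an element of $\cV$ with value $O(\eps)$ and slope $1+O(\eps)$ at time $\alpha$ is a trace with $|t_0-\alpha|+|\log a|=O(\eps)$. The response of (\ref{net}) to a unit step of input is
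\[
R(t)=S(t)+b\int_0^tS=b/\sigma+\tilde S(t),
\]
where $\tilde S$ is a trace with $|t_0|+|\log a|=O(1/\gamma)$. We have $\dot R\le1$ for $t\ge0$, and $\dot R\ge\frac12$ on $[0,\frac15]$.

If $\phi\in\cV$ is nonnegative on $[t_0,\infty)$ and $t_0<s<t$, then
\be
\phi(t)\le\Big(J+\frac1{s-t_0}+\frac1{t-s}\Big)S(t-s)\,\phi(s).\label{memory}
\ee
To see this, note that $\phi$ is a nonnegative combination of $e^{-t}$ and $S(t-t_0)$. For the first use $e^{-t}\le S(t)/t$. For the second use this bound, the bound $e^{-\sigma t}\le(J+1/t)S(t)$, and the identity
\[
S(s+t)=e^{-\sigma t}S(s)+e^{-s}S(t).
\]

Next we define a \emph{round}, in which every cell switches up once. Downward rounds follow by changing signs. The data $z$ are the traces $y_k=a_kS(t-t_k)$ left by the preceding switches. Let $\cD_h$ be the set of data with $|\log a_k|\le1$ for all cells and $|t_j-t_k|\le h$ for all neighbours. For $z\in\cD_1$ put
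\be
\begin{split}
x_j(t)&=\sum_kw_{jk}\int_{-\infty}^t\dot R(t-s)M_k(s)\,ds-Y_j(t),\\
Y_j&=\sum_kw_{jk}\Big(y_k+\frac b{2\sigma}\Big).
\end{split}\label{round}
\ee
Cell $j$ \emph{starts} at the first time $\alpha_j\ge t_j+4$ with $\gamma x_j\ge-1$. It \emph{finishes} at the first time $\beta_j\ge\alpha_j$ with $\gamma x_j\ge1$. Its rate $M_j$ is $0$ before $\alpha_j$, $G(\gamma x_j)$ on $[\alpha_j,\beta_j]$, and $1$ afterwards. These rules define a piecewise ordinary differential equation. The cell leaves the new trace
\be
y_j^+(t)=\int\tilde S(t-s)\,dM_j(s)-y_j(t),\label{new}
\ee
and we write $F(z)$ for the new data $(t_j^+,a_j^+)$.

When the $M_k$ are continuous, $\dot x_j=I_j+D_j$, where
\[
I_j=\sum_kw_{jk}\int^t\dot R(t-s)\,dM_k(s),\qquad D_j=-\dot Y_j .
\]
For $t\ge t_j+4$, the bounds on $q$ and $b$ give $0<D_j\le C$ and
\be
\frac12\Big(Y_j-\frac1{3\gamma}\Big)\le D_j\le Y_j+\frac1{3\gamma}.\label{drift}
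\ee

\medskip\noindent
{\bf Lemma 1.} {\it (a) If $z\in\cD_h$ with $h\le1$, then every cell that starts has $S(\alpha_j-t_j)\le C(h+1/\gamma)$.

(b) For each small $\eps>0$ there is $\Theta(\eps)$ with the following property. Suppose that $z\in\cD_1$, $\gamma\ge\Theta(\eps)$, and $\alpha_j-t_j\ge\Theta(\eps)$ for all $j$. Then every cell crosses, with $\dot x_j>0$, and the crossings of two neighbours lie in a common interval of length $\eps$. Moreover
\begin{gather}
|t_j^+-\alpha_j|+|\log a_j^+|\le C\eps,\label{close}\\
\gamma Y_j(\alpha_j)\ge1,\qquad S(\beta_j-t_j)\ge c/\gamma,\label{late}
\end{gather}
and for strongly linked cells}
\be
\beta_k-\beta_j\le CS(\beta_j-t_j).\label{local}
\ee

\emph{Proof.} (a) Since $S$ decreases beyond $3$, it suffices to treat the cell with the least $\alpha_j-t_j$. Its neighbours start no earlier than $\alpha_j-h$. Hence (\ref{round}) gives $Y_j(\alpha_j)\le\Lambda h+1/\gamma$. Also $Y_j(\alpha_j)\ge cS(\alpha_j-t_j)-1/\gamma$.

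(b) Take $\Theta(\eps)\ge5$, so that the $M_j$ are continuous. Call $j$ bad if it or one of its neighbours has not finished by $\alpha_j+\eps$. Let $t^*$ be the least $\alpha_j+\eps$ over bad cells, or $\infty$ if there are none.

At any time $t\le t^*$, the inputs to an unfinished cell $k$ have all started within the last $\eps$, if at all. Thus $x_k\ge-Y_k$. As long as all the rates have been nondecreasing, we also have $I_k\ge\frac12\sum_iw_{ki}M_i$. Since $D_k>0$, there is no first time at which a crossing cell has $\dot x_k\le0$. So the rates are nondecreasing up to $t^*$.

Suppose $M_i(t)\ge\kappa>0$ and $k$ is strongly linked to $i$. Then $x_k$ rises with speed at least $\kappa/(2\Lambda)$ until it finishes, from a value at least $-Y_k(t)$. Therefore
\be
\beta_k\le t+C\big[S(t-t_i)+1/\gamma\big]/\kappa,\label{spread}
\ee
provided the right side is less than $t^*$.

Let $j$ be a bad cell attaining $t^*$. After it starts, (\ref{drift}) gives $\gamma\dot x_j\ge\frac16$ while $\gamma x_j\le-\frac23$. Hence
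\[
M_j(\alpha_j+\eps/2)\ge\kappa:=G(-1+\eps/12)>0 .
\]
Apply (\ref{spread}) along a strong path to each neighbour of $j$, and along one strong link and back to $j$. For large $\Theta(\eps)$ all these cells finish before $\alpha_j+\eps$, a contradiction. So no cell is bad.

If a cell never started, then none of its neighbours would, and $x_j=-Y_j$ would eventually exceed $-1/\gamma$. So all cells cross. Require also $S(\Theta(\eps))\le\eps$ and $1/\Theta(\eps)\le\eps$. Then $y_j^+$ has value $O(\eps)$ and slope $1+O(\eps)$ at $\alpha_j$, which gives (\ref{close}). The bound $x_j\ge-Y_j$ at $\alpha_j$ gives (\ref{late}). Finally (\ref{local}) follows from (\ref{late}) and (\ref{spread}) with $\kappa=1$. \done
\medskip

Successive rounds of this kind, with alternating signs, join into a true solution of (\ref{net}). We need only check that $\gamma x_j\ge1$ from $\beta_j$ until $t_j^++4$. Until $\alpha_j+\frac1{10}$ we still have $\dot x_j>0$. After that all neighbours have finished, so on the rest of this interval $x_j=\sum_kw_{jk}(y_k^++b/(2\sigma))\ge c>1/\gamma$. The round depends on $z$ in a $C^1$ way, because the crossings are transversal and $G'$ vanishes outside $(-1,1)$.

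We now introduce the order. Let $T$ be a large constant, and give each trace the coordinates
\be
u_k=t_k+\frac{\log a_k}{q(T)},\qquad v_k=t_k+\frac{\log a_k}{\sigma}.\label{uv}
\ee
In these coordinates $\cD_h$ is convex, and $F(z+s)=F(z)+s$ when a scalar $s$ is added to all of them. A variation of the trace satisfies
\[
\frac{\delta y_k(t)}{-\dot y_k(t)}=\delta t_k+\frac{\delta\log a_k}{q(t-t_k)} .
\]
This moves monotonically from $\delta u_k$ at $t=t_k+T$ to $\delta v_k$ at $t=\infty$. In particular $\delta u_k,\delta v_k\ge0$ exactly when $\delta y_k\ge0$ on $[t_k+T,\infty)$.

\medskip\noindent
{\bf Lemma 2.} {\it There are $T$ and $\eps$, depending only on $\Lambda$ and $G$, with the following property. Let $J\le1/T$, and consider a round with $\alpha_k-t_k\ge3T$ for all $k$, with increasing crossings that for neighbours lie in a common interval of length $\eps$, and satisfying (\ref{close}) and (\ref{late}). Then the Jacobian of $F$ in the coordinates (\ref{uv}) is a stochastic matrix. Its $2\times2$ blocks on the diagonal and on strong links are strictly positive.}
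\medskip

\emph{Proof.} On the crossing of cell $j$ define the delay $\xi_j=-\delta x_j/\dot x_j$, so that $\delta M_j=-\xi_j\dot M_j$. Varying (\ref{round}) and (\ref{new}) gives
\begin{align}
\dot x_j\xi_j&=\sum_kw_{jk}\Big[\int^t\!\dot R(t-s)\,\xi_k\,dM_k(s)+\delta y_k\Big],\label{xi}\\
\delta y_k^+&=\int\big[-\dot R(t-s)\big]\,\xi_k\,dM_k(s)-\delta y_k .\label{dnew}
\end{align}
Compare (\ref{xi}) with $\dot x_j=I_j+D_j$. It expresses $\xi_j(t)$ as a weighted mean of earlier delays and of the $\delta u_k,\delta v_k$. The latter have total weight
\be
D_j/\dot x_j\ge c/\gamma\label{kill}
\ee
by (\ref{drift}) and (\ref{late}). Iteration of (\ref{xi}) therefore converges, and $\xi_j(t)$ is a convex combination of the $\delta u_k,\delta v_k$.

Assume that these are all nonnegative. Then $\xi\ge0$, and the only negative term in (\ref{dnew}) is $-\delta y_k$. We bound it by the echo from the neighbours of $k$.

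Let $m_k$ be the minimum of $\delta y_k$ on $[\alpha_k-\eps,\alpha_k+\eps]$. For $j$ strongly linked to $k$, (\ref{xi}) and $\dot x_j\le C$ give $\xi_j\ge cm_k$. A second use of (\ref{xi}) gives
\[
\xi_k\ge cm_k\,I_k^*/\dot x_k,
\]
where $I_k^*$ is the part of $I_k$ carried by strong links. Since $R\le2\eps\dot R$ on $[0,\eps]$, eq.~(\ref{round}) gives $Y_k\le2\eps I_k+1/\gamma$ during the crossing of $k$. By (\ref{drift}) and (W1),
\[
I_k^*\ge(1-2\eps)\dot x_k-(\Lambda+2)/\gamma .
\]
Now $dM_k=\gamma G'\dot x_k\,dt$, and the crossing lasts at most $\eps$. So for small $\eps$
\[
\int\frac{I_k^*}{\dot x_k}\,dM_k\ge1-2\eps-(\Lambda+2)\eps\max G'\ge\frac12,
\]
and hence
\be
\int\xi_k\,dM_k\ge cm_k.\label{echo}
\ee

Let $t\ge t_k^++T$. On the crossing we have $-\dot R(t-s)\ge cS(t-t_k^+)$. Apply (\ref{memory}) to $\delta y_k$, with $t_0=t_k+T$ and $s$ the point where $m_k$ is attained. This gives
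\[
\delta y_k(t)\le(C/T)\,m_k\,S(t-t_k^+).
\]
None of the constants depends on $T$. For large $T$, eqs.~(\ref{dnew}) and (\ref{echo}) therefore give
\[
\delta y_k^+(t)\ge c\,S(t-t_k^+)\int\xi_k\,dM_k .
\]
Thus $\delta u_k^+,\delta v_k^+\ge c\int\xi_k\,dM_k\ge0$. The integral is positive if $\delta y_k\not\equiv0$, by (\ref{echo}). It is also positive if $\delta y_j\not\equiv0$ for a strongly linked $j$, by (\ref{xi}). The rows of the Jacobian sum to one by invariance under time shifts. \done
\medskip

\emph{Proof of Theorem 1.} Fix $T\ge6$ and $\eps$ from Lemma 2, with $\eps$ so small that the bound in (\ref{close}) is below $\frac12$. Set $J_0=1/T$ and $\Theta=\max(\Theta(\eps),3T)+1$.

(i) In a slow rhythm, the trace left by a crossing is the alternating sum of $\int\tilde S(t-s)\,dM(s)$ over that crossing and all earlier ones of the same cell. The earlier terms contribute $O(\eps)$ to its value and slope, so (\ref{close}) holds. Each crossing obeys (\ref{round}), with the matched crossings of the neighbours and the traces preceding them. Hence (\ref{late}) holds too.

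Consider a Floquet solution of the variational equation with multiplier $|\mu|\ge1$, or a generalized one with $\mu=1$. It grows at most linearly into the past. It is therefore determined by the variations $\delta f_k$ through the stable linear part of (\ref{circuit}), and it obeys (\ref{xi}) and (\ref{dnew}).

Chains of matched crossings may now be infinite, as when a wave circles a ring. However, each iteration of (\ref{xi}) moves back in time by at most $\eps$ and contracts by $1-c/\gamma$. The iteration still converges, and the proof of Lemma 2 applies with crossings in place of cells.

For a crossing $e$ starting at $\alpha_e$, let $p_e$ be the variation of the two coordinates of the trace it leaves. Each component of $p_e$ is a convex combination of components belonging to strictly earlier crossings. The weights are positive on the preceding crossings of the same cell and of the cells strongly linked to it. If $p\equiv0$, then $\xi\equiv0$ and the variation vanishes.

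Let $P$ be the period. If $|\mu|>1$, the components of $|\mu|^{-\alpha_e/P}p_e$ have periodic moduli, and the largest gives a contradiction. If $|\mu|=1$, a component of largest modulus equals every component on which it has positive weight. By (W2), all sufficiently early components are then equal. So $\mu=1$ and the variation is a time shift.

Finally, a Jordan block at $1$ would give a real variation for which $p_e-\alpha_e$ is periodic. At its largest component this would be strictly less than a mean of its own values, which is impossible.

(ii) By Lemma 1(a), choose $h_0\le1$ so that, for large $\gamma$, all $z\in\cD_{h_0}$ have $\alpha_j-t_j\ge\Theta$. By Lemma 2 and convexity, $F$ preserves the componentwise order on $\cD_{h_0}$. By Lemma 1(b) with a smaller $\eps$, there is $\Theta_1\ge\Theta+2$ such that $F(z)\in\cD_{h_0}$ whenever all $\alpha_j-t_j\ge\Theta_1$. Put
\[
\cK=\{z\in\cD_{h_0}:\ F(z)\ge z+\Theta_1+5\}.
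\]

The components of $F(z)-z$ differ from $\alpha_j-t_j$ by at most $5$. So $z\in\cK$ implies $F(z)\in\cD_{h_0}$. Order preservation then gives $F(F(z))\ge F(z)+\Theta_1+5$. Thus $\cK$ is invariant. By Lemma 1(a), it contains $\cD_{h_1}$ for some $h_1>0$ and all $\gamma\ge\gamma_0$. None of these choices involves the size of the network.

The difference of two orbits in $\cK$ evolves by Jacobians averaged along line segments in $\cD_{h_0}$. These are stochastic matrices. For a given network their diagonal and strong blocks are bounded below, since $\cD_{h_0}$ is compact modulo shifts. By (W2), a fixed number of them has a product with all entries bounded below.

A power of $F$ is therefore a strict contraction of $\cK$ modulo shifts, in the seminorm $\max-\min$. Its fixed point satisfies $F(z_*)=z_*+\theta$ and gives the slow rhythm. For $z\in\cK$, the largest component of $F^n(z)-z_*-n\theta$ is nonincreasing and the smallest is nondecreasing. Their difference tends to zero exponentially. A sweep leaves the traces $\tilde S(t-s_k)$, which lie in $\cD_{h_1}\subset\cK$. \done
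\medskip

We next return to the translation invariant model of \cite{ZLS}, in which mode $m=1$ is forward swimming and $m=-1$ is backward swimming.

\medskip\noindent
{\bf Theorem 2.} {\it Consider the lamprey wiring under the assumptions of Theorem 1. There is $\nu>0$, independent of $\gamma$ and $N$, with the following property. For each $N>2d$ and each integer $|m|\le\nu N$, the ring of $N$ segments has a wave
\[
C_l^j(t)=-C_r^j(t)=U(t-2m\theta j/N),
\]
with $U(t+\theta)=-U(t)$, which is a slow rhythm. It is stable in the full circuit (\ref{circuit}), against all antiphase and synchronous modes.}
\medskip

\emph{Proof.} By reflection we may take $m\ge0$. We use an auxiliary ring of $4\ell$ segments with equal data on the two sides. Set $a_j=a$. Set $t_j=j\tau$ for $|j|\le\ell$, and let $t_j$ return with slope $-\tau$ on the other half. For $(\log a,\tau)\in[-1,1]\times[0,h_1]$ these data $z$ lie in $\cK$. We seek
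\be
\log a-\log a_0^+=0,\qquad \tau-(2m/N)\,t_0^+=0.\label{match}
\ee

By (\ref{close}), the first expression has the sign of $\log a$ at $\log a=\pm1$. The second is nonpositive at $\tau=0$. At $\tau=h_1$, eq.~(\ref{local}) shows that $\vartheta_j=\beta_j-t_j$ satisfies
\[
\vartheta_{j+1}\le\vartheta_j-h_1+CS(\vartheta_j),\qquad-\ell\le j<0 .
\]
So $\vartheta_j$ falls by at least $h_1/2$ per step above a fixed level, and it never rises by more than $C$ in a step. By (\ref{late}), $\vartheta_{-\ell}$ has a bound independent of $\ell$. For large $\ell$ we obtain $t_0^+\le\Theta_2$, with $\Theta_2$ independent of $\gamma$. Take $\nu=h_1/(2\Theta_2)$. The second expression is then nonnegative at $\tau=h_1$, and the Poincar\'e--Miranda theorem solves (\ref{match}).

The shifted data $z_{j+1}-\tau$ agree with $z_j$ for $|j|<\ell$ and differ from them by at most $2\tau$ elsewhere. Interpolate linearly between the two. Each iteration of (\ref{xi}) moves at most $d$ segments, so (\ref{kill}) gives
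\[
|\xi_j|\le2\tau\,(1-c/\gamma)^{(\ell-|j|)/d-2}.
\]
Since $\dot M_j\le C\gamma$, it follows that $M_{j+1}(t+\tau)-M_j(t)\to0$ uniformly in $t$ as $\ell\to\infty$, for each fixed $j$.

Pass to a subsequence along which $a$, $\tau$, $M_0$ and $\theta=t_0^+$ converge. The limit is a round on the infinite chain with $M_j(t)=M_0(t-j\tau)$ and $y_j^+(t)=y_j(t-\theta)$. Repeat it with alternating signs at intervals $\theta$. The inequalities needed to join the rounds pass to the limit, so we obtain a slow rhythm $x_j=U(t-j\tau)$. It closes up on the ring because $N\tau=2m\theta$. Theorem 1(i) gives its stability. \done
\medskip

Thus every sufficiently long ring shows the hysteresis between forward and backward swimming suggested in \cite{ZLS}. The number of stable gaits grows at least in proportion to $N$.

A cord with ends behaves differently. For every $N\ge3$, Theorem 1(ii) gives one stable rhythm that attracts all the sweeps described there. These include backward sweeps, which in a long cord may last many cycles. The two sides alternate in this rhythm, because symmetric data stay symmetric. To find its direction, put
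\[
w_+=\sum_{n>0}B(n),\quad w_-=\sum_{n<0}B(n),\quad\rho=1+\frac{w_+}{w_-}.
\]
Let $\beta_j$ be the time at which segment $j$ finishes in one round of the rhythm, with the head at $j=1$.

\medskip\noindent
{\bf Theorem 3.} {\it Consider the open lamprey cord under the assumptions of Theorem 1, with $w_+>w_-$. There is $\tau_*>0$, depending only on $G$ and the $B(n)$ with $n\ne0$, with the following property. For each $\eta>0$ there are $C_\eta$ and $\gamma_\eta$ such that
\be
\big|\gamma(\beta_j-\beta_i)-\tau_*(j-i)\big|\le\eta\,(j-i)+C_\eta\label{lag}
\ee
for all $\gamma\ge\gamma_\eta$, all $N>2d$ and all $1\le i<j\le N$. Furthermore
\be
\tau_*=\frac{\rho}{\sum_{n>0}nB(n)}\label{formula}
\ee
whenever the right side is at least $2/w_+$.}
\medskip

\emph{Proof.} Constants may now depend on the $B(n)$. The symbol $o(1)$ refers to $\gamma\to\infty$, uniformly in $N$.

The first segment to start has $\gamma Y_j(\alpha_j)=1$, and all segments have $\alpha_j-t_j=\theta+O(\eps)$. Hence $S(\theta)\le C/\gamma$, and Lemma 1(b) applies with $\eps=o(1)$. At times within $o(1)$ of $\alpha_j$ we therefore have $\gamma Y_j=w_j\gamma[S(\theta)+b/(2\sigma)]+o(1)$.

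The head has the least input, with $w_1=w_-+o(1)$, whereas $w_j\ge w_1+c$ for $j\ge2$. Use (\ref{late}) at the head, and equality at the first segment to start. This gives
\be
\gamma Y_j=w_j/w_-+o(1).\label{level}
\ee

So only the head can start unaided. Precisely, put $A_k(t)=\gamma\int^tM_k$. By (\ref{round}) and (\ref{level}), each $j\ge2$ has a neighbour $k$ with $A_k(\alpha_j)\ge c$. In particular $k$ started earlier.

If $j>d+1$, then $k\ge2$, so $k$ in turn has a neighbour $k'$ that started before it. By time $\alpha_j$, either $k'$ has finished, or the input from $k$ has raised $\gamma x_{k'}$ by at least $A_k(\alpha_j)/(2\Lambda)$. In both cases $M_{k'}(\alpha_j)\ge c$. Now (\ref{spread}) and (\ref{local}) give
\be
\begin{split}
\beta_j-\alpha_j&\le C/\gamma\qquad(j>d+1),\\
|\beta_{j+1}-\beta_j|&\le C/\gamma\qquad(1\le j<N).
\end{split}\label{fast}
\ee

On the time scale $1/\gamma$ the switch is described by
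\be
\dot X_n=\sum_{k\ne0}B(k)\,G(X_{n-k}),\qquad X_n(0)=-\rho,\label{inner}
\ee
for $n\ge1$, with $G(X_n)$ replaced by $1$ for $n\le0$. This system is cooperative and Lipschitz, so it obeys the comparison principle. Each $X_n$ reaches $1$ with positive speed at a finite time $T_n$. It cannot reach $-1$ until a time $(\rho-1)/(w_++w_-)$ after one of its inputs has started. Hence $T_n\ge cn$.

Fix $i>2d$, and let $s_0=\min_{j>i-d}\alpha_j$. The segment attaining this minimum has an earlier neighbour, so it lies in $(i-d,i]$. By (\ref{fast}), all segments of this block finish during $[s_0,s_0+C/\gamma]$. The segments beyond $i$ have received no input before $s_0$.

Let $\gamma\to\infty$ and $N-i\to\infty$. By (\ref{round}) and (\ref{level}), the functions $\gamma x_{i+n}(s_0+s/\gamma)$ converge along subsequences to a solution of (\ref{inner}) with modified boundary inputs. These inputs lie in $[0,1]$ and equal $1$ for $s\ge C$. By comparison, the limit is at most $X_n(s)$, and it is at least $X_n(s-C)$ for $s\ge C$. Consequently
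\be
\limsup\big|\gamma(\beta_{i+n}-\beta_i)-T_n\big|\le C,\label{block}
\ee
with $C$ independent of $n$.

Apply (\ref{block}) to two consecutive blocks and to their union. This gives $|T_{n+n'}-T_n-T_{n'}|\le3C$. Hence $\tau_*=\lim T_n/n>0$ exists, and $|T_n-\tau_*n|\le3C$. Given $\eta$, fix a block length $n>5C/\eta$ and sum (\ref{block}) over blocks between $i$ and $j$. A bounded number of segments remain, near the ends or in an incomplete block, and (\ref{fast}) controls them. This proves (\ref{lag}).

Finally, let $\tau$ be the right side of (\ref{formula}), and suppose $\tau\ge2/w_+$. Consider the rates $G(w_+(s-n\tau))$, whose crossings do not overlap. By the symmetry of $G$, the potential they produce at site $0$ during its crossing is
\[
-\rho+\sum_{k>0}B(k)(s+k\tau)=w_+s .
\]
So these rates form a travelling front of the equation in (\ref{inner}). By comparison the front lies between two time shifts of $X$. Hence $\tau_*=\tau$. \done
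\medskip

The head leads because it receives the least input, so that its bursts run out first. A leading segment that entrains the rest is the trailing oscillator hypothesis of \cite{MG}, and waves driven by the cord ends were seen in the simulations of \cite{Wadden}. Here the leader arises in a chain of identical segments, none of which need oscillate alone.

For each fixed $N$, the stable rhythms above persist under small $C^1$ changes of the circuit. The results that are uniform in $N$ do not cover sigmoids with tails, strong one-way projections, or moderate gain. We have not shown attraction from all initial states, nor that the waves of Theorem 2 continue those born at the onset of oscillation. The period in Theorem 3 is of order $\log\gamma$, so the phase lag is of order $1/(\gamma\log\gamma)$. The constancy of the lag across swimming frequencies is not explained by this mechanism.

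In summary, the balanced lamprey circuit at high gain has an order-preserving half-cycle map, which takes the place of phase reduction. Weak recurrent excitation shortens the memory of a burst, and reciprocal crossed inhibition supplies the echo that outweighs it. Under these conditions slow rhythms are stable whatever the detailed wiring or the size of the network. Forward and backward swimming coexist on a ring. In a long cord with stronger descending connections, a backward sweep with small delays is always replaced by forward swimming. The analysis thus suggests that lasting backward swimming needs a maintained command, and it gives the forward lag in terms of the connections.

\begin{thebibliography}{99}
\bibitem{ZLS} L. Zhaoping, A. Lewis, and S. Scarpetta, Phys. Rev. Lett. {\bf 92}, 198106 (2004); arXiv:q-bio/0404012.
\bibitem{KE} N. Kopell and G. B. Ermentrout, Commun. Pure Appl. Math. {\bf 39}, 623 (1986).
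\bibitem{RE} L. Ren and B. Ermentrout, Physica D {\bf 143}, 56 (2000).
\bibitem{E92} G. B. Ermentrout, SIAM J. Appl. Math. {\bf 52}, 1665 (1992).
\bibitem{SK} D. Somers and N. Kopell, Biol. Cybern. {\bf 68}, 393 (1993); Physica D {\bf 89}, 169 (1995).
\bibitem{TW} D. Terman and D. L. Wang, Physica D {\bf 81}, 148 (1995).
\bibitem{GHC} W. Gerstner, J. L. van Hemmen, and J. D. Cowan, Neural Comput. {\bf 8}, 1653 (1996).
\bibitem{BC} P. C. Bressloff and S. Coombes, Physica D {\bf 130}, 232 (1999).
\bibitem{TWG} M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. {\bf 89}, 258701 (2002).
\bibitem{ACRS} M. Avery, P. Carter, B. de Rijk, and A. Scheel, arXiv:2601.05377 (2026).
\bibitem{GP} L. Glass and J. S. Pasternack, J. Math. Biol. {\bf 6}, 207 (1978).
\bibitem{FS} F. Forni and R. Sepulchre, IEEE Trans. Autom. Control {\bf 61}, 346 (2016).
\bibitem{GG} S. Gaubert and J. Gunawardena, Trans. Amer. Math. Soc. {\bf 356}, 4931 (2004).
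\bibitem{MG} T. Matsushima and S. Grillner, J. Neurophysiol. {\bf 67}, 373 (1992).
\bibitem{Wadden} T. Wadden, J. Hellgren, A. Lansner, and S. Grillner, Biol. Cybern. {\bf 76}, 1 (1997).
\end{thebibliography}
\end{document}
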